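# Policy Search in Continuous Time with a Single Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic policy over finitely many actions, sampled every $\Delta$ time units, drives a deterministic system along a random trajectory that approaches the averaged trajectory at rate $\Delta^{1/2}$. We ask how accurate this discretization can be when the random numbers are replaced by one fixed sequence, the *seed*, which must serve every system and every policy.

We determine the optimal order for every Hölder smoothness $\beta\ge1$ of the dynamics and the policy. It is $\beta/(\beta+1)$ for $\beta\le2$ and $(4\beta-2)/(5\beta-1)$ for $\beta\ge2$. Thus it is $2/3$ for $\mathcal C^2$ problems and increases to a barrier at $4/5$. A seed made of shuffled, interleaved sawtooth waves attains this order, both for the state and for the pathwise policy gradient estimate. The matching lower bound for $\beta>2$ rests on an $L^1$ inequality for sums along parabolas, which we prove by induction on scales.

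**Keywords:** optimal control, policy search, stochastic policies, gradient estimate, common random numbers, discrepancy, square function

## 1. Introduction and Statement of the Problem

Consider a state $x_t\in\mathbb R^d$ governed by $dx_t/dt=f(x_t,u_t)$ for $0\le t\le1$, with actions $u_t\in\{1,\dots,K\}$. A stochastic policy $\pi(u|t,x)$ defines the averaged dynamics

$$\frac{dx_t}{dt}=\sum_{u}\pi(u|t,x_t)f(x_t,u).\tag{1}$$

Munos (2006) approximates (1) by drawing an action at each time $t_n=n\Delta$, where $\Delta=1/N$, and holding it until $t_{n+1}$. Write $X_n$ for the resulting state at time $t_n$. The draws are made from numbers $U_n\in[0,1)$ by the rule

$$u_n=\min\Big\{u:\ U_n<\sum_{v\le u}\pi(v|t_n,X_n)\Big\}.\tag{2}$$

For a fixed policy and independent uniform $U_n$, Munos proves almost sure convergence of the state and of a policy gradient estimate. The root mean square error of the state is $O(\Delta^{1/2})$.

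**Freezing the seed.** Policy search visits many policies. Suppose that we choose the *seed* $U=(U_0,\dots,U_{N-1})$ once and use it for all of them. Each stochastic policy then becomes a deterministic feedback law. Which seed is best, and how accurate is it?

Fix $\beta\ge1$ and write $\beta=k+\theta$, with $k$ an integer and $0<\theta\le1$. The $\mathcal C^\beta$ norm is the maximum of the sup norms of the derivatives of orders $0,\dots,k$ and the $\theta$-Hölder constants of those of order $k$. Fix also $d,K\ge2$ and $B\ge1$. The **error of the seed** is

$$\mathcal E(U):=\s\\up_{f,\pi,x_0}\ \max_{n\le N}|X_n-x_{t_n}|,$$

where all $f(\cdot,u)$ and $\pi(u|\cdot,\cdot)$ have $\mathcal C^\beta$ norm at most $B$. Set

$$\kappa(\beta):=\begin{cases}\dfrac{\beta}{\beta+1},&1\le\beta\le2,\\[2mm] \dfrac{4\beta-2}{5\beta-1},&\beta\ge2.\end{cases}$$

**Theorem 1** *Let $\varepsilon>0$. There are positive constants $C,c,c_\varepsilon$ such that, for all large $N$:*

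1. *some seed satisfies $\mathcal E(U)\le C\Delta^{\kappa(\beta)}$;*
2. *if $\beta\le2$, every seed satisfies $\mathcal E(U)\ge c\Delta^{\kappa(\beta)}$;*
3. *if $\beta>2$, every seed satisfies $\mathcal E(U)\ge c_\varepsilon\Delta^{\kappa(\beta)+\varepsilon}$.*

**Remark 2** *Rule (2) does not look at past states or actions. Sum-up rounding, which stores its accumulated error, reaches order one (Sager et al., 2012). Theorem 1 therefore also measures the cost of sampling without memory.*

**A standard low-discrepancy sequence?** Take the introductory system of Munos (2006), in which action 1 moves right and action 2 moves up at unit speed. Let action 1 have probability $p(t)$. At step $k$, the error in the first coordinate is $\Delta S_k(p)+O(\Delta)$, where

$$S_k(p):=\sum_{n<k}\big(\lceil p(t_n)-U_n\rceil-p(t_n)\big).\tag{3}$$

Indeed, $\lceil p-U_n\rceil=\mathbf 1\{U_n<p\}$ for $p\in[0,1]$. Thus $S_k(p)$ is the discrepancy of the points $(t_n,U_n)$ in a region under the graph of $p$.

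Independent draws make $S_N$ of order $\sqrt N$, already for constant $p$. The golden ratio sequence $U_n=n\omega\bmod1$ is no better in the worst case. If $q$ is a Fibonacci number of order $C\sqrt N$, the points whose indices lie in a suitable residue class modulo $q$ are on a line of slope $O(C^{-2})$. When an affine policy $p$ crosses this line, $S_N(p)$ jumps by an amount of order $\sqrt N$.

**What was known?** Freezing random numbers in policy search is the PEGASUS method (Ng and Jordan, 2000), which averages over many seeds. Arnold et al. (2022) use quasi-Monte Carlo points across trajectories. For independent sampling in controlled diffusions, Jia et al. (2025) obtain weak order one, and order one half conditionally on the sampling noise.

In discrepancy theory, the optimal size for planar convex sets is $N^{1/3}$ up to logarithms (Schmidt, 1975; Beck, 1988). Schmidt's argument gives the lower bound $N^{1/(\beta+1)}$ for (3), and we use it for $\beta\le2$. Mean square methods produce the exponent $1/5$ for certain finite-dimensional families with restricted directions (Brandolini and Travaglini, 2022; Bilyk and Mastrianni, 2023).

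For every $\beta>2$, our discrepancy exponent $(\beta+1)/(5\beta-1)$ exceeds both $1/(\beta+1)$ and $1/5$. We know of no earlier occurrence of it. To reach it, one must add up errors from many time windows, which requires a lower bound in $L^1$. Lines cannot supply such a bound, since their $L^1$ discrepancy can be polylogarithmic (Beck and Chen, 1993). We show that parabolas do.

**Outline of the paper.** Section 2 bounds the errors of the state and of the gradient estimate by the discrepancy (3). Section 3 constructs the seed, and Section 4 gives the lower bounds. The longer proofs are in the Appendices. We write $A\lesssim A'$ when $A\le CA'$ with $C$ independent of $N$ and of the seed.

## 2. Discretized Processes with a Frozen Seed

For $\Lambda>0$, let $\mathcal C$ be the set of functions $p:[0,1]\to\mathbb R$ with $\|p-p(0)\|_{\mathcal C^\beta}\le\Lambda$. This set is invariant under the addition of constants. Define

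$$D(U):=\sup_{p\in\mathcal C}\max_{k\le N}|S_k(p)|.$$

### 2.1 A General Approximation Result

Under feedback, the thresholds in (2) depend on the earlier $U_n$ and are not smooth in time. The following result, proved in Appendix A, shows that this costs only a constant factor.

**Proposition 3** *Let $b(t,y,u)$ and $\pi(u|t,y)$ be bounded and Lipschitz in $(t,y)$, and let $dy_t/dt=\sum_u\pi(u|t,y_t)b(t,y_t,u)$. Assume that the functions $p_u(t):=\sum_{v\le u}\pi(v|t,y_t)$ belong to $\mathcal C$. Let $Y_0=y_0$ and*

$$Y_{n+1}=Y_n+\Delta b(t_n,Y_n,u_n)+O(\Delta^2),$$

*with $u_n$ chosen by (2) at the state $Y_n$. Then $\max_n|Y_n-y_{t_n}|\lesssim\Delta(1+D(U))$.*

### 2.2 The State and the Policy Gradient

By the chain rule, every problem in the definition of $\mathcal E$ has $p_u\in\mathcal C$, for some $\Lambda$ depending only on $\beta,B,d,K$. We fix this $\Lambda$.

For a parameterized policy $\pi_\alpha$, let $V(\alpha)=r(x_1)$ be the terminal reward. Write $l_\alpha=\nabla_\alpha\log\pi_\alpha$ and $l_x=\nabla_x\log\pi_\alpha$. The gradient estimate of Munos (2006, equations 16 and 18) is $\nabla r(X_N)Z_N$, where $Z_0=0$ and

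$$Z_{n+1}=Z_n+\Delta\big[f\,(l_\alpha^\top+l_x^\top Z_n)+\nabla_xf\,Z_n\big],\tag{4}$$

with coefficients evaluated at $(t_n,X_n,u_n)$.

**Proposition 4** *We have $\mathcal E(U)\lesssim\Delta(1+D(U))$. If in addition $\nabla_xf$, $l_\alpha$, $l_x$ and $\nabla r$ are bounded and Lipschitz, uniformly in $\alpha$, then*

$$\sup_\alpha\Big(|r(X_N)-V(\alpha)|+|\nabla r(X_N)Z_N-\nabla V(\alpha)|\Big)\lesssim\Delta(1+D(U)).$$

**Proof** Apply Proposition 3 to $X_n$ and then to $(X_n,Z_n)$. Gronwall's lemma bounds $Z_n$, so the coefficients of (4) may be cut off outside a bounded set. Averaging (4) over the actions gives the differential equation of $\nabla_\alpha x_t$. ■

## 3. A Seed of Optimal Order

### 3.1 The Construction

1. Let $m=\lceil N^{1/(\beta+1)}\rceil$ if $\beta\le2$, and $m=\lceil N^{(2\beta-1)/(5\beta-1)}\rceil$ if $\beta>2$.
2. Draw a uniformly random permutation $\sigma$ of $\{0,\dots,m-1\}$.
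3. With $\lambda=\Lambda+1$, set
$$U_n=\Big(\frac{\sigma(n\bmod m)}m+\lambda t_n\Big)\bmod1.\tag{5}$$

The seed cycles through $m$ equally spaced sawtooth waves, each too steep for a policy to follow. Such waves are familiar as the phase-shifted carriers of pulse width modulation (Holmes and Lipo, 2003).

**Theorem 5** *The seed (5) satisfies $D(U)\lesssim N^{1-\kappa(\beta)}$. This holds for every permutation if $\beta\le2$, and with probability at least $1-1/N$ if $\beta>2$.*

The proof is in Appendix B. With Proposition 4, it gives part 1 of Theorem 1. It also shows that maximizing the reward obtained with this one seed yields a policy whose value is within $O(\Delta^{\kappa(\beta)})$ of the best in the class, whatever the number of parameters.

### 3.2 Origin of the Exponent

For $\beta\ge2$, using only $m$ waves costs $N/m^2$. Each crossing of a wave by the policy also causes a rounding error of order one. Adding these errors gives $m$, which leads to the order $2/3$.

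Shuffling makes the rounding errors cancel. However, a smooth policy can still choose their overall sign separately in $(N/m)^{1/\beta}$ time windows. They therefore contribute $(m(N/m)^{1/\beta})^{1/2}$, and our choice of $m$ balances this against $N/m^2$.

## 4. Lower Bounds for Every Seed

Let $D^-(U)$ be the supremum of $\max_k|S_k(p)|$ over the functions $p$ with $\|p-\frac12\|_{\mathcal C^\beta}\le\frac14$. The example in Section 1 gives

$$\mathcal E(U)\ge\Delta D^-(U)-O(\Delta).$$

If the functions $b_j$ have disjoint supports, their effects on $S_N(p)$ add up. Suppose that $p$ plus any subsum of the $b_j$ lies in the class defining $D^-$. Treating positive and negative effects separately gives

$$\sum_j|S_N(p+b_j)-S_N(p)|\le4D^-(U).\tag{6}$$

### 4.1 A Counting Argument

**Proposition 6** *Every seed satisfies $D^-(U)\gtrsim N^{1/(\beta+1)}$.*

**Proof** We follow Schmidt (1975). Take $p=\frac12$ and $\lfloor1/L\rfloor$ disjoint intervals of length $L=CN^{-1/(\beta+1)}$. On each one, put a rescaled smooth bump $b_j$ with $\sum_nb_j(t_n)=\frac12$. Any subsum has $\mathcal C^\beta$ norm $O(N^{-1}L^{-1-\beta})$, which is at most $\frac14$ for large $C$. Each difference in (6) belongs to $\mathbb Z+\frac12$, so $D^-(U)\gtrsim1/L$. ■

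This proves part 2 of Theorem 1. Only the terminal state was used.

### 4.2 Smoothness Greater Than Two

Part 3 of Theorem 1 follows from the next result.

**Theorem 7** *Let $\beta>2$ and $\varepsilon>0$. For large $N$, every seed satisfies*

$$D^-(U)\ge N^{\frac{\beta+1}{5\beta-1}-\varepsilon}.$$

Over a very short time interval, a seed has too few points to be evenly spread. The main step is to show that these local errors cannot cancel along most parabolas.

Identify $z=(a,b,c)\in\mathbb R^3$ with the polynomial $z(t)=a+bt+ct^2$. For a frequency $\xi\in\mathbb R^3$ with $\xi_1\ne0$, put $\tau(\xi)=\xi_2/\xi_1$ and $\delta(\xi)=\xi_3-\xi_2^2/\xi_1$. Then

$$\xi\cdot z=\xi_1\,z(\tau(\xi))+\delta(\xi)\,c.\tag{7}$$

The *spectrum* of a function is the support of its Fourier transform, with characters $e^{i\xi\cdot z}$. Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. Let $F_{s,i}$ be the result of applying the Fourier multiplier $\chi(\tau(\xi)/s-i)$ to $F$. If $F(z)=\sum_ng_n(z(t_n))$ and the $g_n$ have spectra away from zero, this operation multiplies the $n$th term by $\chi(t_n/s-i)$.

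**Proposition 8** *Let $R\ge2$, $R^{-1}\le\ell\le R^{-1/2}\le L\le1$ and $\tau_0\in[0,1]$. Let $F$ be a Schwartz function on $\mathbb R^3$ with spectrum in*

$$\{\xi:\ R/4\le|\xi_1|\le4R,\quad|\delta(\xi)|\le1,\quad|\tau(\xi)-\tau_0|\le3L\}.$$

*Then, for every $\eta>0$,*

$$\sum_i\int_{|z|\le R}|F_{\ell,i}|\le C_\eta R^\eta\Big(\frac L\ell+\frac1{R\ell^2}\Big)^{1/2}\|F\|_1.$$

Appendix C deduces Theorem 7 from this inequality, and Appendix D proves the inequality. That proof uses four known ideas:

- biorthogonality for the parabola (Fefferman, 1973; Córdoba, 1982);
- the approximation of a thin slice of the cone by a parabola at successive scales (see Guth et al., 2020);
- maximal estimates along light rays (Córdoba, 1982; Mockenhaupt et al., 1992);
- the construction of weights by iterating a maximal operator (Rubio de Francia, 1984).

We prove the versions that we need. The passage to $L^1$ comes from the weighted inequality in Lemma 9.

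## 5. Conclusion

One seed discretizes all smooth stochastic policies at once, and for $\beta>1$ it does so more accurately than independent sampling discretizes a single policy. The optimal order is $\kappa(\beta)$.

For $\beta>2$, our bounds differ by a factor $\Delta^\varepsilon$, and the lower bound concerns the whole trajectory. We do not know whether the terminal state alone admits a higher order. The gradient bound takes $\nabla_xf$ as given in (4), so a further question is how a frozen seed affects its estimation from data.

## Appendix A. Proof of Proposition 3

Write $D=D(U)$ and $e_k=\max_{n\le k}|Y_n-y_{t_n}|$. Let $\bar u_n$ be the action that (2) selects at $y_{t_n}$. With $p_0=0$,

$$\mathbf 1\{\bar u_n=u\}=\lceil p_u(t_n)-U_n\rceil-\lceil p_{u-1}(t_n)-U_n\rceil.$$

The functions $t\mapsto b(t,y_t,u)$ are Lipschitz. Summation by parts therefore gives, for $k<k'$,

$$\Delta\sum_{k\le n<k'}b(t_n,y_{t_n},\bar u_n)=y_{t_{k'}}-y_{t_k}+O(\Delta(1+D)).$$

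If $u_n\ne\bar u_n$ and $n<k'$, then $p_u(t_n)-h\le U_n<p_u(t_n)+h$ for some $u$, where $h=Ce_{k'}$. Since $p_u\pm h\in\mathcal C$, the number of such $n\in[k,k')$ is at most

$$\sum_u\sum_{k\le n<k'}\big(\lceil p_u(t_n)+h-U_n\rceil-\lceil p_u(t_n)-h-U_n\rceil\big)\le K\big(2h(k'-k)+4D\big).$$

It follows that

$$e_{k'}\le e_k+C(t_{k'}-t_k)e_{k'}+C\Delta(1+D).$$

Divide $[0,1]$ into a bounded number of intervals of length at most $1/(2C)$, and apply this inequality to each in turn. ■

## Appendix B. Proof of Theorem 5

Adding an integer to $p$ does not change $S_k(p)$, so we may restrict attention to uniformly bounded $p\in\mathcal C$. The count $H_k(p):=\sum_{n<k}\lceil p(t_n)-U_n\rceil$ is increasing in $p$. It equals $\sum_ja_{j,\sigma(j)}$, where

$$a_{ji}=\sum_{n<k,\ n\equiv j\ (\mathrm{mod}\ m)}h_i(t_n),\qquad h_i(t)=\Big\lceil p(t)-\lambda t-\frac im\Big\rceil-\Big\lceil-\lambda t-\frac im\Big\rceil.$$

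The slope of $p(t)-\lambda t$ lies between $-2\Lambda-1$ and $-1$.

### B.1 The Mean

Let $s(x)=\lceil x\rceil-x-\frac12$. The identity $\sum_{i<m}\lceil x-i/m\rceil=\lceil mx\rceil$ gives

$$\mathbb ES_k(p)=\frac1m\sum_{n<k}\big[s(m(p(t_n)-\lambda t_n))-s(-m\lambda t_n)\big].$$

After division by $m$, each of the two terms has bounded variation in $t$. We may thus replace its sum by $N$ times an integral, with error $O(1)$.

The substitution $x=p(t)-\lambda t$ turns the first integral into $\int s(mx)w(x)\,dx$ over a bounded interval. Here $w$ is bounded and, if $\beta>1$, Hölder continuous with exponent $\theta=\min(\beta-1,1)$. Since $s$ has mean zero on each period, the integral is $O(m^{-\theta})$. The second integral is the case $p=0$. Hence

$$|\mathbb ES_k(p)|\lesssim1+Nm^{-\min(\beta,2)}.\tag{8}$$

### B.2 The Fluctuations

The function $h_i\mathbf 1_{[0,t_k)}$ has bounded variation, so $|a_{ji}-a_{j'i}|\lesssim1$. Subtracting $\min_ja_{ji}$ from column $i$ changes $H_k$ by a quantity independent of $\sigma$, and leaves entries in $[0,C]$. In particular, $|H_k-\mathbb EH_k|\lesssim m$ for every $\sigma$. Together with (8), this settles the case $\beta\le2$.

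For $\beta>2$, we use two published results.

- If $a_{ji}\in[0,1]$ and $Y=\sum_ja_{j,\sigma(j)}$, then $\mathbb P(|Y-\mathbb EY|\ge x)\le2\exp(-x^2/(4\mathbb EY+2x))$ (Chatterjee, 2007, Proposition 1.1).
- A bounded subset of $\mathcal C^\beta[0,1]$ has a sup norm $\epsilon$-net with at most $\exp(C\epsilon^{-1/\beta})$ elements (Kolmogorov and Tikhomirov, 1961).

By the first, with probability at least $1-2e^{-x}$,

$$|H_k(p)-\mathbb EH_k(p)|\lesssim\sqrt{mx}+x.\tag{9}$$

Now suppose that $p\le\tilde p\le p+4\epsilon$, with $1/N\le\epsilon\le m/N$. Replacing $p$ by $\tilde p$ increases $h_i$ only on $O(1)$ intervals of length $O(\epsilon)$. So $Y=H_k(\tilde p)-H_k(p)$ is a permutation sum with entries in $[0,C]$ and mean $O(N\epsilon)$. With probability at least $1-2e^{-x}$,

$$|Y-\mathbb EY|\lesssim\sqrt{N\epsilon x}+x.\tag{10}$$

Take nets at the scales $\epsilon_l=2^{-l}m/N$, for $0\le l\le l_*$, where $\epsilon_{l_*}$ is of order $N^{-\beta/(\beta+1)}$. Given $p$, let $p_l$ be a nearest element of the $l$th net, minus $3\epsilon_l$. Then

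$$p_l\le p_{l+1}\le p\le p_l+4\epsilon_l.$$

Apply (9) to all possible $p_0$. Apply (10) to all possible pairs $(p_l,p_{l+1})$ and $(p_{l_*},p_{l_*}+4\epsilon_{l_*})$. At level $l$, take $x=C'\epsilon_l^{-1/\beta}$. For large $C'$, all these inequalities hold for all $k\le N$ with probability at least $1-1/N$.

By monotonicity, the last pair controls $H_k(p)-H_k(p_{l_*})$ and its mean. Summing over the levels gives

$$|H_k(p)-\mathbb EH_k(p)|\lesssim N\epsilon_{l_*}+\sum_{l\le l_*}\Big(\sqrt{N\epsilon_l^{1-1/\beta}}+\epsilon_l^{-1/\beta}\Big)\lesssim N^{\frac1{\beta+1}}+\sqrt{m(N/m)^{1/\beta}}.$$

For our choice of $m$, both this bound and (8) are $O(N^{(\beta+1)/(5\beta-1)})$. ■

## Appendix C. Proof of Theorem 7

Let $e_\tau^j\in\mathbb R^3$ denote the polynomial $(t-\tau)^j$, for $j=0,1,2$, and abbreviate $e^0=e^0_\tau$. If $F$ has spectrum in $R/4\le|\xi_1|\le4R$, then

$$F_{s,i}(z)=\int_{\mathbb R^2}F\Big(z-\frac{u_0}Re^0-\frac{u_1}{Rs}e^1_{is}\Big)k_0(u)\,du\tag{11}$$

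for a fixed Schwartz function $k_0$. Indeed, after multiplication by a cutoff in $\xi_1/R$, the multiplier is a fixed smooth, compactly supported function of $(\xi\cdot e^0/R,\ \xi\cdot e_{is}^1/(Rs))$.

Set

$$\gamma=\frac{\beta+1}{5\beta-1},\qquad\ell=N^{-\frac{2\beta-1}{5\beta-1}},\qquad q=N\ell.$$

These satisfy

$$N\ell^2=\ell^{-1/2}q^{1/(2\beta)}=N^\gamma\le q^{1/2},\qquad q\ell^2\le1.\tag{12}$$

We may assume that $\varepsilon<\gamma$. Suppose, for a contradiction, that $D^-(U)\le D_*:=N^{\gamma-\varepsilon}$. Write $p_z=\frac12+z$, and fix $c_0>0$ such that $\|z\|_{\mathcal C^\beta}\le\frac18$ whenever $|z|\le4c_0$. A quantity is called *negligible* if it is $O(N^{-A})$ for every $A$.

### C.1 Short Intervals Are Irregular at Some Frequency

Fix a real Schwartz function $\varphi$ on $\mathbb R$ with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ outside $[-2,2]$. For the indices $i$ with $i\ell\in[\frac14,\frac34]$, define the local density

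$$\mu_{R,i}(z)=\frac Rq\sum_n\chi(t_n/\ell-i)\,\varphi\big(R(p_z(t_n)-U_n)\big),\qquad|z|\le c_0.$$

At low frequency this density is close to one. To see this, use

$$R\varphi(R(y-U_n))-1=\int\big[\mathbf 1\{U_n<y-u\}-(y-u)\big]R^2\varphi'(Ru)\,du.$$

For $|u|\le c_0$, sum by parts in $n$ and apply the bound $D_*$ to $p_z-u$. The range $|u|>c_0$ is negligible if $R\ge1/\ell$. Since $\int\chi=1$, we obtain

$$|\mu_{R,i}-1|\le CRD_*/q+o(1).$$

Thus $\mu_{R_0,i}\ge\frac34$ for a suitable power of two $R_0$ of order $q/D_*=N^\varepsilon/\ell$.

At high frequency the density is usually small. The sum has $O(q)$ terms. Using subadditivity of the square root and integrating first in $a$, we get

$$\int_{|z|\le c_0}|\mu_{R,i}|^{1/2}\lesssim(R/q)^{1/2}\,q/R=(q/R)^{1/2}.$$

For a suitable power of two $R_1$ of order $q$, we therefore have $|\mu_{R_1,i}|\le\frac14$ on at least half of the ball.

Telescope between $R_0$ and $R_1$, and sum over $i$. There is then a frequency $R$, with $N^\varepsilon/\ell\lesssim R\lesssim q$, such that

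$$\sum_i\int_{|z|\le c_0}|\mu_{R,i}-\mu_{R/2,i}|\gtrsim\frac1{\ell\log N}.\tag{13}$$

### C.2 Perturbing the Policy

Put $L=R^{-1/\beta}$. Let $\chi_0$ be smooth, supported in $(-2,2)$ and equal to one on $[-1,1]$. For $jL\in[0,1]$, set $b_j(t)=c_1R^{-1}\chi_0(t/L-j)$. Choose $c_1\le1$ so small that every subsum of the $b_j$ has $\mathcal C^\beta$ norm at most $\frac18$. Define

$$G_j(z)=\sum_n\big[\mathbf 1\{U_n<p_z(t_n)+b_j(t_n)\}-\mathbf 1\{U_n<p_z(t_n)\}-b_j(t_n)\big].$$

Applying (6) to each residue class of $j$ modulo 4 gives $\sum_j|G_j(z)|\le16D_*$ for $|z|\le4c_0$.

The function $\psi(y)=\varphi(y)-\frac12\varphi(y/2)$ has spectrum in $\frac12\le|\cdot|\le2$. The Fourier transform of $\mathbf 1_{(-c_1,0]}$ does not vanish there. So $\psi=\mathbf 1_{(-c_1,0]}*k_1$ for a Schwartz function $k_1$ with the same spectrum. Let

$$F_j(z)=\int G_j(z-ue^0/R)\,k_1(u)\,du.$$

The tails of this integral are negligible, so

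$$\sum_j|F_j(z)|\lesssim D_*\qquad\text{for }|z|\le3c_0.\tag{14}$$

The spectrum of $F_j$ lies on the segments $\{\xi_1(1,t_n,t_n^2):R/2\le|\xi_1|\le2R\}$ with $|t_n-jL|\le2L$.

Since $\ell=o(L)$, each index $i$ in (13) has an index $j$ such that $b_j=c_1/R$ on $[(i-1)\ell,(i+1)\ell]$. For this $j$,

$$(F_j)_{\ell,i}(z)=\sum_n\chi(t_n/\ell-i)\,\psi\big(R(p_z(t_n)-U_n)\big)=\frac qR(\mu_{R,i}-\mu_{R/2,i})(z).\tag{15}$$

### C.3 Applying Proposition 8

Fix a small $\eta\in(0,\varepsilon/3)$. Let $\zeta$ be the indicator of $\{|z|\le2c_0\}$ convolved with a Schwartz approximate identity whose spectrum lies in $\{|\xi|\le N^{\eta/2}\}$. Then $\zeta-1$ is negligible for $|z|\le\frac32c_0$. By (14), $\sum_j\|\zeta F_j\|_1\lesssim D_*$.

The function $z\mapsto(\zeta F_j)(N^{-\eta}z)$ satisfies the spectral assumption of Proposition 8 with $R'=RN^{-\eta}$. For small $\eta$, the conditions $1/R'\le\ell\le R'^{-1/2}\le L$ follow from the range of $R$, from (12), and from $\beta>2$.

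In the original variables, the kernel in (11) has scale $1/(R\ell)\lesssim N^{-\varepsilon}$. Hence $(\zeta F_j)_{\ell,i}-(F_j)_{\ell,i}$ is negligible for $|z|\le c_0$. Apply Proposition 8, undo the dilation and sum over $j$. By (13) and (15),

$$\frac q{R\ell\log N}\lesssim N^{2\eta}\Big(\frac L\ell+\frac1{R\ell^2}\Big)^{1/2}D_*.$$

Using $R\lesssim q$ and (12), we conclude that

$$N^{2\eta}D_*\log N\gtrsim\frac q{(\ell R^{2-1/\beta}+R)^{1/2}}\gtrsim\min\big(\ell^{-1/2}q^{1/(2\beta)},\,q^{1/2}\big)=N^\gamma.$$

This contradicts the definition of $D_*$ for large $N$. ■

## Appendix D. Proof of Proposition 8

Fix an integer $J\ge1$. Put $M=\lfloor(LR^{1/2})^{1/J}\rfloor$ and $s_j=LM^{-j}$, so that $R^{-1/2}\le s_J\le2^JR^{-1/2}$. Constants may depend on $J$. We write $A\lessapprox A'$ for $A\le C(\log 2R)^CA'$.

A smooth partition in $\xi_1$ splits $F$ into $O(M^2)$ pieces, each with $L^1$ norm $O(\|F\|_1)$ and with spectrum in a band

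$$|\xi_1-k|\le R/(16M^2),\qquad R/4\le|k|\le4R.\tag{16}$$

Since $M^2\le R^{1/J}$ and $J$ is arbitrary, it suffices to treat one piece. We assume (16) and normalize $\|F\|_1=1$.

### D.1 A Weight

Fix an even Schwartz function $\varphi_0\ge0$ with compact spectrum and with $\varphi_0\ge1$ on $[-1,1]$. For $e\in\mathbb R^3$, let

$$A_eh(z)=\int h(z+ue)\varphi_0(u)\,du.$$

Let $\mathcal T$ be the set of multiples of $s_J$ in $[-20,20]$. Define

$$\mathcal Mh=\sum_{j=0}^2\ \sum_{\lambda\in2^{\mathbb Z},\ \lambda\ge1/(2R)}\min(1,1/\lambda)\max_{\tau\in\mathcal T}A_{\lambda e_\tau^j}|h|.$$

We claim that the $L^2$ operator norm satisfies $\|\mathcal M\|\lessapprox1$. The multiplier $\hat\varphi_0(\lambda\xi\cdot e^j_\tau)$ has uniformly bounded variation in $\tau$, since $\xi\cdot e^j_\tau$ is a polynomial in $\tau$ of degree at most two. Number the points of $\mathcal T$ consecutively. Each average is the first one plus increments over dyadic blocks of indices, at most one of each length. For a given length, the squares of the increments of the multiplier have a bounded sum. Plancherel's theorem then bounds the largest increment in $L^2$ by $C\|h\|_2$. There are $O(\log R)$ lengths, and summing over $j$ and $\lambda$ proves the claim.

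Only $O(1)$ of the functions $F_{L,i}$ are nonzero, and they have bounded $L^1$ norms by (11). Put

$$v=\sum_{n\ge0}(2\|\mathcal M\|)^{-n}\mathcal M^n\Big[\Big(\sum_i|F_{L,i}|\Big)^{1/2}\Big],\qquad W=v^{-2}.$$

Then $v>0$, and

$$\|v\|_2\lesssim1,\qquad\mathcal Mv\lessapprox v,\qquad\sum_i\int|F_{L,i}|^2W\lesssim1.\tag{17}$$

A *box* is a set $P=\{\sum_{j=0}^2u_jh_je^j_\tau:|u_j|\le1\}$ with $\tau\in\mathcal T$ and $1/(2R)\le h_j\le1$. We call the vectors $h_je^j_\tau$ its edges. Let $\|\cdot\|_P$ be the norm with unit ball $P$, and put $W_P(z)=\sup_{z+P}W$.

Three applications of $\mathcal Mv\lessapprox v$ give, for $\lambda\ge1$,

$$\operatorname{avg}_{z+\lambda P}v\lessapprox\lambda^3\inf_{z+\lambda P}v.$$

In particular $\inf_{z+P}v\lessapprox\lambda^6\inf_{z+\lambda P}v$. Therefore

$$W_{\lambda P}\lessapprox\lambda^{12}W_P,\qquad W_P(z+y)\lessapprox(1+\|y\|_P)^{12}W_P(z).\tag{18}$$

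Set $\omega_P=W_P^{5/4}v^{1/2}$. If $P$ and $P'$ are boxes with $P\subset CP'$, the preceding bounds give

$$\big(\operatorname{avg}_{z+P'}\omega_P^2\big)^{1/2}\lessapprox W_{P'}(z).\tag{19}$$

Finally, $W_P=W^{1/5}\omega_P^{4/5}$, so Hölder's inequality gives

$$\int|h|^2W_P\le\Big(\int|h|^2W\Big)^{1/5}\Big(\int|h|^2\omega_P\Big)^{4/5}.\tag{20}$$

### D.2 From One Scale to the Next

Let $s=s_j$ and $\rho=s_{j+1}=s/M$. For $\rho\le\gamma\le2s$, let $P(\tau,\gamma)$ be the box with edges

$$\frac{M^2}Re^0,\qquad\frac1{R\rho}e^1_\tau,\qquad\frac1{R\rho\gamma}e^2_\tau.$$

Taylor's formula shows that $P(\tau,\gamma)\subset CP(\tau',\gamma)$ when $|\tau-\tau'|\lesssim\gamma$. Write $T_i=P(i\rho,\rho)$.

**Lemma 9** *Let $g=F_{s,n}$ and $g_i=g_{\rho,i}$. Then*

$$\Sigma:=\sum_i\int|g_i|^2W_{T_i}\lessapprox\int|g|^2W.$$

**Proof** Only the indices with $|i\rho-ns|\le s$ contribute. Let $Q=P(ns,s)$, so that $Q\subset CT_i$ for these indices. The sum $\Sigma$ is finite, because the $g_i$ are Schwartz functions and the weights grow polynomially by (18).

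*Step 1: single pieces.* By (7) and (16), for $\xi$ in the spectrum of $g_i$,

$$\xi\cdot y=k\,y(i\rho)+O(1)\qquad\text{for all }y\in T_i.\tag{21}$$

Thus $g_i$ is reproduced by convolution with a modulated Schwartz kernel adapted to $T_i$. Put

$$g_i^*(z)=\sup_y|g_i(z+y)|(1+\|y\|_{T_i})^{-10}.$$

The Cauchy–Schwarz inequality gives

$$g_i^*(z)^2\lesssim|T_i|^{-1}\int|g_i(z+y)|^2(1+\|y\|_{T_i})^{-20}dy.$$

Let $P$ be $Q$ or $T_i$. Averaging over translates of $T_i$, and using (19) and then (18), we get

$$\int|g_i|^2\omega_P\lessapprox\int(g_i^*)^2W_{T_i}\lessapprox\int|g_i|^2W_{T_i}.\tag{22}$$

Combining (22) for $P=T_i$ with (20) yields $\int|g_i|^2W_{T_i}\lessapprox\int|g_i|^2W$. Since $W\le W_Q$,

$$\Sigma\lessapprox\sum_i\int|g_i|^2W_Q.\tag{23}$$

*Step 2: orthogonality.* Let $y_0,y_1$ be the first two edges of $Q$. Multiply the multipliers $\chi(\tau(\xi)/\rho-i)$ by a smooth cutoff adapted to (16). In the variables $(\xi\cdot y_0,\xi\cdot y_1)$, they then have bounded derivatives, and their supports have bounded diameter and bounded overlap.

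These properties persist after applying $(1-\nabla^2)^5$. So the corresponding kernels, multiplied by $(1+|u|^2)^5$, satisfy Bessel's inequality with a bounded constant. It follows that

$$\sum_i|g_i(z)|^2\lesssim\int_{\mathbb R^2}|g(z-u_0y_0-u_1y_1)|^2(1+|u|^2)^{-10}du.$$

By (18) and (23),

$$\Sigma\lessapprox\int|g|^2W_Q.\tag{24}$$

*Step 3: biorthogonality.* For a dyadic block $I$ of indices, write $g_I=\sum_{i\in I}g_i$. Write $I\sim I'$ when the two blocks have the same length, are not adjacent, and have adjacent parents. Expanding $g^2$ gives

$$|g|^2\lesssim\sum_i|g_i|^2+\sum_{I\sim I'}|g_Ig_{I'}|.$$

Consider a pair of blocks of length $p$, with $I$ to the left of $I'$. Let $i_0$ be the first index of $I$, and let $P=P(i_0\rho,p\rho)$. Then $Q\subset CP$, and $P\subset CT_i$ for $i\in I\cup I'$.

Take a Schwartz function $\zeta$ adapted to $z+P$, with $|\zeta|\ge1$ there and with $\xi\cdot y=O(1)$ for $\xi$ in its spectrum and $y\in P$. For $i\in I$ and $i'\in I'$, put $x=i-i_0$ and $x'=i'-i_0$. By (21), pairing any frequency of $\zeta g_ig_{i'}$ with the last two edges of $P$ gives

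$$\frac kR\Big(x+x',\ \frac{x^2+x'^2}p\Big)+O(1).$$

Here $0\le x,x'\le4p$ and $x'-x\ge p$. Since $(x'-x)^2=2(x^2+x'^2)-(x+x')^2$, the frequency determines $(i,i')$ up to $O(1)$ choices. Plancherel's theorem therefore gives

$$\operatorname{avg}_{z+P}|g_Ig_{I'}|^2\lesssim\sum_{i\in I,\,i'\in I'}|P|^{-1}\int|\zeta g_ig_{i'}|^2\lesssim\Big(\sum_{i\in I\cup I'}g_i^*(z)^2\Big)^2.$$

Apply the Cauchy–Schwarz inequality on $z+P$ and integrate in $z$. By (18) and (19),

$$\int|g_Ig_{I'}|\,\omega_Q\lessapprox\sum_{i\in I\cup I'}\int(g_i^*)^2W_{T_i}.$$

Each index belongs to $O(\log R)$ pairs of blocks. Using (22), we conclude that $\int|g|^2\omega_Q\lessapprox\Sigma$.

Now (24) and (20) give $\Sigma\lessapprox(\int|g|^2W)^{1/5}\Sigma^{4/5}$, which proves the lemma. ■

Each $F_{s_{j+1},i}$ is the sum of $O(1)$ nonzero functions $(F_{s_j,n})_{s_{j+1},i}$, and $W\le W_{T_i}$. We may therefore start from (17) and apply the lemma $J$ times. With $T_n$ now denoting the boxes of the last scale, we obtain

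$$\sum_n\int\frac{|F_{s_J,n}|^2}{w_n}\lessapprox1,\qquad w_n(z):=\inf_{z+T_n}v^2.\tag{25}$$

### D.3 A Maximal Estimate over Slopes

Let $\Theta=1/(R\ell)\le1$. For real $\tau$, define

$$v_\tau=A_{e^0/R}\,A_{s_Je^1_\tau}\,A_{e^2_\tau}v,\qquad V_\tau(z)=\sup_{|u|\le\Theta}v_\tau(z+ue^1_\tau).$$

We show that, for every interval $I$ of length $O(L)$,

$$\int_I\|V_\tau\|_2^2\,d\tau\lessapprox L+\Theta.\tag{26}$$

If $|\xi\cdot e^1_\tau|\le\nu$ on the spectrum of $h$, the fundamental theorem of calculus, applied to $|h|^2$, gives

$$\Big\|\sup_{|u|\le\Theta}|h(\cdot+ue_\tau^1)|\Big\|_2^2\lesssim(1+\Theta\nu)\|h\|_2^2.$$

Put $q_\xi(\tau)=\xi\cdot e_\tau^2$, so that $q_\xi'(\tau)=-2\xi\cdot e^1_\tau$. On the spectrum of $v_\tau$ we have $|q'_\xi(\tau)|\lesssim1/s_J$. Split this spectrum into $O(\log R)$ parts according to the dyadic size of $1+\Theta|q_\xi'(\tau)|$. Then

$$\|V_\tau\|_2^2\lessapprox\int\big(1+\Theta|q_\xi'(\tau)|\big)\,|\hat\varphi_0(q_\xi(\tau))|^2\,|\hat v(\xi)|^2\,d\xi.$$

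The polynomial $q_\xi$ has at most two intervals of monotonicity. Integrating in $\tau$ and using $\|v\|_2\lesssim1$ proves (26).

### D.4 Passage to the Scale $\ell$

Let $K_i$ be the convolution operator in (11) with $s=\ell$. The multipliers have bounded overlap, so $\sum_i\|K_ih\|_2^2\lesssim\|h\|_2^2$ for every $h$. Also,

$$F_{\ell,i}=\sum_nK_iF_{s_J,n}.$$

Only the pairs with $|i\ell-ns_J|\le2s_J$ and $|i\ell-\tau_0|\le4L$ contribute. We restrict all sums to these $O(L/\ell)$ pairs. Each $i$ occurs in $O(1)$ of them.

We have $w_n\le|T_n|^{-1}\|v\|_2^2\lesssim R^3$. Split $F_{s_J,n}\mathbf 1_{\{|z|\le2R\}}$ into $O(\log R)$ pieces $h_{n,\lambda}$, for $\lambda=R^{-3},2R^{-3},4R^{-3},\dots$, by restricting it to the sets $\{\lambda/2<w_n\le\lambda\}$. The lowest piece also includes all smaller values of $w_n$. By (25),

$$\sum_n\|h_{n,\lambda}\|_2^2\lessapprox\lambda.\tag{27}$$

Fix a small $\eta>0$, and let

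$$E_{n,i,\lambda}=\{h_{n,\lambda}\ne0\}+\big\{u_0e^0/R+u_1\Theta e^1_{i\ell}:\ |u_0|,|u_1|\le R^\eta\big\}.$$

Since $\|F\|_1=1$ and its spectrum has volume $O(R^2)$, the functions $F_{s_J,n}$ are bounded by $O(R^2)$. The rapid decay of $k_0$ therefore gives

$$\sum_i\int_{|z|\le R}|F_{\ell,i}|\le\sum_\lambda\sum_{n,i}\int_{E_{n,i,\lambda}}|K_ih_{n,\lambda}|+O_\eta(1).\tag{28}$$

We claim that

$$\lambda\sum_{n,i}|E_{n,i,\lambda}|\lessapprox R^{2\eta}\,\frac{L+\Theta}\ell.\tag{29}$$

For $\lambda=R^{-3}$, this follows from $|E_{n,i,\lambda}|\lesssim R^3$.

For larger $\lambda$, take any $\tau\in[i\ell,(i+1)\ell]$. If $h_{n,\lambda}(z)\ne0$, then $v^2>\lambda/2$ on $z+T_n$. The box $T_n$ contains a fixed multiple of the parallelepiped with edges $e^0/R$, $s_Je_\tau^1$ and $e_\tau^2$. Consequently $V_\tau^2\gtrsim\lambda$ on $z+\Pi$, where

$$\Pi=\{ae^0+ue_\tau^1:\ |a|\le c/R,\ |u|\le\Theta\}$$

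and $c>0$ is a small constant.

Because $\Theta|\tau-i\ell|\le1/R$, the parallelogram in the definition of $E_{n,i,\lambda}$ is covered by $O(R^{2\eta})$ translates of $\Pi$. Chebyshev's inequality gives

$$\lambda|E_{n,i,\lambda}|\lesssim R^{2\eta}\|V_\tau\|_2^2.$$

Average this over $\tau\in[i\ell,(i+1)\ell]$, sum over the pairs $(n,i)$ and use (26). This proves (29).

Finally, apply the Cauchy–Schwarz inequality to (28). By (27) and (29), each of the $O(\log R)$ values of $\lambda$ contributes at most

$$\Big(\sum_{n,i}|E_{n,i,\lambda}|\Big)^{1/2}\Big(\sum_{n,i}\|K_ih_{n,\lambda}\|_2^2\Big)^{1/2}\lessapprox R^\eta\Big(\frac L\ell+\frac1{R\ell^2}\Big)^{1/2}.$$

Since $\eta$ and $1/J$ are arbitrarily small, Proposition 8 follows. ■
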